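# The Price of a Scalar Kernel in Stein Tests of Goodness of Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples the kernel Stein test needs when its kernel is chosen optimally, with full knowledge of the alternative. The test shares one scalar kernel among the $d$ coordinates of the score, and we show that this has a cost for every kernel. We measure sample size by a noise-to-signal ratio, which governs the power of the wild bootstrap test under a third moment condition. In smooth, well-conditioned problems the optimum is of order $1+\sqrt d/\|J\|_F$, where $J$ is the relative Fisher information matrix. A matrix-valued kernel achieves $1+1/\operatorname{tr}J$, so for nearby alternatives the loss lies between $\sqrt d$ and $d$. A lower bound of order $\sqrt d$ holds for arbitrary targets on convex domains. We also find the exact asymptotic cost of irrelevant coordinates, which can be an arbitrarily high power of $d$. Against the variance bias of Langevin sampling, the Baringhaus–Henze statistic beats every scalar kernel by a factor of order $d$.

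## 1 Introduction

The kernel Stein test of Chwialkowski, Strathmann and Gretton (2016) and Liu, Lee and Jordan (2016) decides whether a sample from $q$ is compatible with an unnormalised density $p$ on $\mathbb R^d$. It applies a Stein operator to the product $\mathcal F^d$ of $d$ copies of a reproducing kernel Hilbert space (RKHS). Unlike a test based on the maximum mean discrepancy (MMD), it needs no integrals against $p$.

Chwialkowski et al. also reported a weakness. In their Table 1, one coordinate of a standard normal vector is perturbed. As $d$ grows, their test loses power faster than the MMD test of Baringhaus and Henze (1988). Gorham and Mackey (2017) repeated the experiment with an inverse multiquadric kernel and observed no loss over the same range of dimensions. This suggests that the kernel was at fault. Is there always a good kernel, or does the product space $\mathcal F^d$ itself limit the test?

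For MMD tests the question is easy, since any centred statistic $g$ can be used through the kernel $g(x)g(y)$. For Stein tests there is an obstruction. If $q\propto e^{\theta\cdot x}p$, the squared discrepancy is $|\theta|^2\,\mathbb E k(Z,Z')$. To leading order in $\theta$ it is the same in all directions, whatever the kernel $k$. A test that is sensitive to one direction must therefore carry noise from all the others.

Our main contribution is to determine the resulting cost. We fix both $p$ and $q$ and optimise over all scalar kernels, including those that depend on $q$. We obtain a lower bound for general targets, matching upper and lower bounds for regular problems, and exact asymptotics when most coordinates are irrelevant.

Earlier analyses of dimension treat particular kernels. Reddi et al. (2014) studied the decreasing power of standard MMD tests. Huang et al. (2023) proved a high-dimensional limit theorem for U-statistics and applied it to the Stein test with a Gaussian kernel. Gogolashvili (2026) showed that the Hilbert–Schmidt norm of the Stein covariance governs estimation of the discrepancy. Domingo-Enrich and Mroueh (2021) separated fixed-kernel Stein discrepancies from those with learned features. We know of no earlier lower bound that holds for one alternative and all kernels.

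Several remedies have also been proposed. Jitkrittum et al. (2017) optimise a finite set of test locations. This gives a scalar kernel of finite rank, so our lower bounds apply to it. The sliced discrepancy of Gong et al. (2021) uses a diagonal kernel, and they observed that redundant coordinates add noise to it. We show that diagonal kernels remove only part of the loss. Matrix-valued kernels (Barp et al., 2019) can remove all of it. Our optimal kernels are built from the score difference, which is the known optimal critic under an $L^2$ penalty (see Grathwohl et al., 2020). We treat independent samples only, and do not cover tests that transform the Stein features afterwards, such as the regularised test of Hagrass et al. (2024).

**Paper outline.** Section 2 defines the sample size of a kernel and states the results. Section 3 proves them, leaving technical steps to the Appendix. Section 4 works out four examples.

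## 2 Problem Definition: Sample Size and Best Kernel

Throughout, $p$ and $q$ are positive $C^1$ densities on an open set $\Omega\subseteq\mathbb R^d$, and $Z,Z'$ are independent with law $q$. We write
$$\delta=\nabla\log(q/p),\qquad J=\mathbb E\,\delta(Z)\delta(Z)^\top .$$
The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$, and $C$ denotes universal constants.

### 2.1 Stein Features in RKHS

Put $A_if=\partial_i(pf)/p$, so that the Stein operator is $T_pv=\sum_iA_iv_i$. Let $k$ be a continuously differentiable kernel, and let $(f_a)$ be an orthonormal basis of its RKHS $\mathcal F$. The Stein features, Stein kernel and squared discrepancy are
$$\xi(x)=(A_if_a(x))_{i,a},\qquad h(x,y)=\langle\xi(x),\xi(y)\rangle,\qquad S^2=\mathbb Eh(Z,Z')=\|\mathbb E\xi(Z)\|^2 .$$
We call $k$ *admissible* if $\mathbb E[k(Z,Z)+h(Z,Z)]<\infty$ and $p(x)^2k(x,x)\to0$ as $x$ approaches any point of $\partial\Omega$. The second requirement is the usual boundary condition, and is empty when $\Omega=\mathbb R^d$.

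A matrix-valued kernel $K(x,y)=\sum_av_a(x)v_a(y)^\top$ has features $\xi=(T_pv_a)_a$. The scalar case is $K=kI$. An MMD test has the same form, with $h$ a kernel centred under $p$.

In all cases let $\|h\|_s=(\mathbb E|h(Z,Z')|^s)^{1/s}$ and $\|h\|=\|h\|_2$. The *sample size* of $h$ is
$$N(h)=\|h\|/S^2\in[1,\infty],$$
with $N=\infty$ when $S=0$. This is the familiar noise-to-signal ratio of a quadratic test (compare Chen and Qin, 2010), and Section 2.2 justifies the name. Let $N_{\rm sc}$ be its infimum over admissible scalar kernels. Let $N_{\rm diag}$ be its infimum over kernels $\operatorname{diag}(k_1,\dots,k_d)$ with admissible entries.

Our first result assumes nothing about the shape of the target.

**Theorem 2.1.** *Let $\Omega$ be convex, let $|\delta|\le\epsilon$ on $\Omega$ for some $\epsilon>0$, and let $\sigma^2=\frac1d\mathbb E|Z-\mathbb EZ|^2<\infty$. Then*
$$N_{\rm sc}\ge\frac1{2000}\min\Big\{\frac{\sqrt d}{\epsilon^2\sigma^2},\,2^d\Big\}.$$

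The order $\sqrt d/\epsilon^2$ is attained. For $p=\mathcal N(0,I)$ and $q=\mathcal N(\epsilon e_1,I)$, the constant kernel has $N=\epsilon^{-2}\sqrt{d+2\epsilon^2+\epsilon^4}$.

The second result identifies the dependence on the alternative.

**Theorem 2.2.** *Let $\Omega=\mathbb R^d$, let $p,q$ be $C^2$, and let $0<\operatorname{tr}J<\infty$. Write $J_{\rm diag}$ for the diagonal part of $J$.*

*(a) If $\nabla^2\log(q/p^2)\succeq mI$ everywhere, with $m>0$, then*
$$N_{\rm sc}\ge\frac{m\sqrt d}{\|J\|_F},\qquad N_{\rm diag}\ge\frac m{\|J_{\rm diag}\|_F}.$$

*(b) Suppose that $\|\nabla^2\log q\|_{\rm op}\le M$ everywhere, and that for all $v\in\mathbb R^d$,*
$$\mathbb E|\nabla(v\cdot\delta)|^2\le\Lambda\,v^\top Jv,\qquad\mathbb E(v\cdot\delta)^4\le\kappa\,(v^\top Jv)^2 .$$
*Put $L=2(M+\Lambda)$. Then the kernels $\delta(x)\cdot\delta(y)$, $\operatorname{diag}(\delta_i(x)\delta_i(y))$ and $\delta(x)\delta(y)^\top$ have sample sizes at most*
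$$2\kappa+\frac{L\sqrt d}{\|J\|_F},\qquad2\kappa+\frac L{\|J_{\rm diag}\|_F},\qquad2\kappa+\frac L{\operatorname{tr}J},$$
*respectively.*

The condition in (a) holds when $p$ is strongly log-concave and $q/p$ is not too curved. When both parts apply with constants independent of $d$, we obtain
$$N_{\rm sc}\asymp1+\sqrt d/\|J\|_F .$$
For strongly log-concave $p$, the log-Sobolev and Pinsker inequalities show that every test needs at least of order $1/\operatorname{tr}J$ samples. The matrix kernel is then optimal. When $\operatorname{tr}J\le1$, the best scalar kernel loses a factor of order
$$\sqrt d\,\operatorname{tr}J/\|J\|_F\in[\sqrt d,d].$$

The third result gives the exact constant, and shows that the loss can be much larger for other targets. Let $\rho$ be an even, positive $C^1$ density of finite variance on an open interval $\mathcal I$. Put $A\psi=(\rho\psi)'/\rho$. Let $H$ be the self-adjoint operator on $L^2(\rho)$ given by the closure of the form $\|A\psi\|^2$ on $C_c^\infty(\mathcal I)$. Define
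$$Q(t)=\langle1,e^{-tH}1\rangle,\qquad T_\ell=\int_0^\infty Q(t)^\ell\,dt .$$
For uniform $\rho$, these are the normalised heat content of an interval and torsional rigidity of a cube (see Pólya and Szegő, 1951).

**Theorem 2.3.** *Fix densities $p_0,q_0$ on an open set $\Omega_0$, with relative Fisher information matrix $J_0$ satisfying $0<\operatorname{tr}J_0<\infty$. Let $p=p_0\otimes\rho^{\otimes\ell}$ and $q=q_0\otimes\rho^{\otimes\ell}$. Then for every $\ell\ge1$,*
$$N_{\rm sc}\ge\frac1{\|J_0\|_F\sqrt\ell\;T_\ell},$$
*and the ratio of the two sides tends to $1$ as $\ell\to\infty$.*

A test applied to the first block of coordinates alone has a sample size independent of $\ell$.

### 2.2 Wild Bootstrap Power

Given independent $Z_1,\dots,Z_n\sim q$ and independent uniform signs $W_i$, let
$$V_n=\frac1{n^2}\sum_{i,j}h(Z_i,Z_j),\qquad B_n=\frac1{n^2}\sum_{i,j}W_iW_jh(Z_i,Z_j).$$
The test rejects when the bootstrap p-value $\pi=P_W(B_n\ge V_n)$ is at most $\alpha$.

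**Proposition 2.4.** *Let $h=\langle\xi,\xi\rangle$ for any $\xi$ with values in a separable Hilbert space, with $\mathbb E\|\xi(Z)\|^2<\infty$ and $\|h\|>0$. Put $N=N(h)$ and $\beta=\|h\|_3/\|h\|$. For $n\ge2$ and $\alpha\in(0,1)$,*
$$1-\frac{CN}{\alpha n}\ \le\ P(\pi\le\alpha)\ \le\ \alpha+C\Big(\frac nN\Big)^{1/12}+C\Big(\frac{\beta^6}n\Big)^{1/32}.$$

Under the null, $N=\infty$ and the upper bound controls the level. Under the alternative it turns our lower bounds into statements about power. Along any sequence of problems and admissible scalar kernels with $\beta^6=o(n)$ and $n=o(N_{\rm sc})$, the power is at most $\alpha+o(1)$. A kernel learned on separate data is covered by conditioning on those data. Section 4 shows that the condition on $\beta$ cannot simply be dropped.

## 3 Proofs of the Main Results

### 3.1 Stein Features in RKHS

Write $\Sigma=\mathbb E\,\xi(Z)\otimes\xi(Z)$, so that $\|h\|=\|\Sigma\|_F$. By Lemma A.1 in the Appendix, it suffices to prove the scalar lower bounds for kernels
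$$k(x,y)=\sum_{a=1}^df_a(x)f_a(y),\qquad f_a\in C_c^\infty(\Omega).$$
For these, integration by parts gives
$$\mathbb EA_if_a=-\mathbb E[\delta_if_a].\tag{1}$$

We use two facts about matrices. First, if $-Y\preceq X\preceq Y$, then $\|X\|_F\le\|Y\|_F$, because $\operatorname{tr}[(Y-X)(Y+X)]\ge0$. Second, finite families $(u_i)$ and $(w_a)$ in a Hilbert space satisfy
$$\sum_{i,a}\langle u_i,w_a\rangle^2\le\|\operatorname{Gram}(u)\|_F\,\|\operatorname{Gram}(w)\|_F .\tag{2}$$
This is Cauchy–Schwarz for the operators $\sum u_i\otimes u_i$ and $\sum w_a\otimes w_a$.

The product structure enters through one inequality. For a set $E$ of coordinates, let
$$G^E_{ab}=\sum_{i\in E}\mathbb E[A_if_a\,A_if_b].$$
This matrix is a sum of $|E|$ distinct diagonal blocks of $\Sigma$, so
$$\|G^E\|_F\le\sqrt{|E|}\,\|h\|.\tag{3}$$
We write $G$ when $E$ contains all coordinates.

**Proof of Theorem 2.1.** The idea is to write each coordinate of $\nabla(q/p)$ as the divergence of a radial field. This spreads the signal over all $d$ operators $A_l$. The field comes from the homotopy formula of the Poincaré lemma.

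Translate so that $\mathbb EZ=0$, which lies in $\Omega$. Put $r=q/p$ and $R=d/(8\epsilon)$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{|x|\le R\}$ and to $0$ on $\{|x|\ge2R\}$, with $|\nabla\chi|\le2/R$. Define
$$g=\chi r,\qquad\tilde g(x)=2^{1-d}g(x/2),\qquad b(x)=\int_{1/2}^1t^{d-1}(\nabla g)(tx)\,dt .$$

We first bound $b$ and $\tilde g$. We have $|\nabla g|\le17\epsilon r$, and $g$ vanishes outside the ball of radius $2R$. If $t\in[\frac12,1]$ and $|tx|\le2R$, then $\epsilon|x|\le d/2$, and so
$$r(tx)/r(x)\le e^{(1-t)d/2}\le t^{-d/2}.$$
It follows that
$$|b|/r\le34\epsilon/d,\qquad0\le\tilde g/r\le2^{1-d/2}.\tag{4}$$

Next, let $F\in C_c^1(\Omega)$. The function
$$\phi(t)=t^d\int(\partial_ig)(tx)F(x)\,dx=\int\partial_ig(y)F(y/t)\,dy$$
has derivative $-t^{d-1}\int(\partial_ig)(tx)\,x\cdot\nabla F(x)\,dx$. Integrating over $[\frac12,1]$ gives
$$\int b_i\;x\cdot\nabla F=\phi(\tfrac12)-\phi(1)=\int(g-\tilde g)\,\partial_iF .$$
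Apply this to $F=pf_a$, noting that $\mathbb EA_if_a=\int r\,\partial_iF$. We obtain
$$\mathbb EA_if_a=\mathbb E[w\,A_if_a]+\mathbb E[u_i\cdot(A_lf_a)_l],\qquad w=1-\chi+\frac{\tilde g}r,\quad u_i(x)=\frac{b_i(x)}{r(x)}\,x .$$

The array on the left has Euclidean norm $S$. By (2), the first array on the right has norm at most $(\mathbb Ew^2)^{1/2}\|h\|^{1/2}$. Chebyshev's inequality and (4) give
$$(\mathbb Ew^2)^{1/2}\le8\epsilon\sigma/\sqrt d+2^{1-d/2}.$$
For the second array, apply (2) in $L^2(q;\mathbb R^d)$. The Gram matrix of the $u_i$ has Frobenius norm at most its trace, which is at most $34^2\epsilon^2\sigma^2/d$. The other Gram matrix is $G$. By (3), this array has norm at most $34\epsilon\sigma d^{-1/4}\|h\|^{1/2}$. Hence
$$N(h)^{-1/2}\le42\,\epsilon\sigma d^{-1/4}+2\cdot2^{-d/2},$$
and the claim follows from $44^2<2000$. ∎

**Proof of Theorem 2.2(a).** For $f\in C_c^\infty$, expanding the squares and integrating the cross terms by parts gives the commutator identity
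$$\mathbb E(A_if)^2=\mathbb E(\partial_if+\delta_if)^2+\mathbb E\big[f^2\,\partial_i^2\log(q/p^2)\big]\ge m\,\mathbb Ef^2 .\tag{5}$$
Let $\Gamma_{ab}=\mathbb Ef_af_b$. Applying (5) to linear combinations of the $f_a$ and summing over $i$ gives $G\succeq md\,\Gamma$. By (1), (2) and (3),
$$S^2\le\|J\|_F\|\Gamma\|_F\le\frac{\|J\|_F\|G\|_F}{md}\le\frac{\|J\|_F\|h\|}{m\sqrt d}.$$

For diagonal kernels, Lemma A.1 lets us take $\xi=(A_if_i)_i$ with $f_i\in C_c^\infty$. Then (1) and (5) give
$$S^2\le\sum_iJ_{ii}\,\mathbb Ef_i^2\le\frac1m\sum_iJ_{ii}\Sigma_{ii}\le\frac{\|J_{\rm diag}\|_F\|h\|}m .\qquad∎$$

**Proof of Theorem 2.2(b).** Put $U=-\log q$ and $\tilde A_i=\partial_i-\partial_iU=A_i+\delta_i$. Integration by parts gives $\mathbb E\tilde A_if=0$ and the standard Bochner identity
$$\mathbb E[\tilde A_if\,\tilde A_jg]=\mathbb E[\partial_jf\,\partial_ig]+\mathbb E[fg\,\partial_{ij}U].\tag{6}$$
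Since $\nabla^2U$ is bounded, both extend by density from $C_c^\infty$ to $C^1$ functions that lie in $L^2(q)$ together with their gradients. In particular they apply to the $\delta_a$, and the scalar kernels built from these functions are admissible.

In each of the three cases, $A_i\delta_a=\tilde A_i\delta_a-\delta_i\delta_a$ splits the feature as $\xi=\xi'-\xi''$. Therefore $\Sigma\preceq2\Sigma'+2\Sigma''$, where $\Sigma',\Sigma''$ are the second moment matrices of $\xi',\xi''$.

*Scalar kernel.* Here $S^2=\|J\|_F^2$. By (6), the entry of $\Sigma'$ indexed by $(i,a),(j,b)$ is
$$\mathbb E[\partial_j\delta_a\,\partial_i\delta_b]+\mathbb E[\delta_a\delta_b\,\partial_{ij}U].$$
By entrywise Cauchy–Schwarz, the first matrix has Frobenius norm at most $\mathbb E\|\nabla\delta\|_F^2\le\Lambda\operatorname{tr}J\le\Lambda\sqrt d\|J\|_F$. The second lies between $\pm M\,I\otimes J$, so its norm is at most $M\sqrt d\|J\|_F$. Finally,
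$$\|\Sigma''\|_F^2=\mathbb E(\delta(Z)\cdot\delta(Z'))^4\le\kappa\,\mathbb E(\delta^\top J\delta)^2\le\kappa^2\|J\|_F^4 .$$
The last step uses $\mathbb E\delta_a^2\delta_b^2\le\kappa J_{aa}J_{bb}$ in an eigenbasis of $J$. Thus $\|h\|\le L\sqrt d\|J\|_F+2\kappa\|J\|_F^2$.

*Diagonal kernel.* Here $S^2=\|J_{\rm diag}\|_F^2$. Since $\nabla\delta$ is symmetric,
$$\Sigma'_{ij}=\mathbb E(\partial_j\delta_i)^2+\mathbb E[\delta_i\delta_j\,\partial_{ij}U].$$
The first matrix has nonnegative entries, and its $i$th row sums to at most $\Lambda J_{ii}$. The second lies between $\pm MJ_{\rm diag}$. Also $0\le\Sigma''_{ij}\le\kappa J_{ii}J_{jj}$. Thus $\|h\|\le L\|J_{\rm diag}\|_F+2\kappa\|J_{\rm diag}\|_F^2$.

*Matrix kernel.* The feature is the sum of the diagonal features, and $S^2=(\operatorname{tr}J)^2$. Summing the preceding entries gives $\Sigma'\le(\Lambda+M)\operatorname{tr}J$ and $\Sigma''\le\kappa(\operatorname{tr}J)^2$.

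Dividing by $S^2$ gives the three bounds. ∎

**Proof of Theorem 2.3.** Write points as $(x,y)\in\Omega_0\times\mathcal I^\ell$, and let $E$ be the set of $y$-coordinates. Let $\mathbf H$ be the sum of $\ell$ copies of $H$ on $L^2(\rho^{\otimes\ell})$. Its form is $\sum_{j\in E}\|A_j\tau\|^2$, with core $C_c^\infty(\mathcal I^\ell)$, and $\langle1,e^{-t\mathbf H}1\rangle=Q(t)^\ell$. By the spectral theorem, $T_\ell=\langle1,\mathbf H^{-1}1\rangle$ is the best constant in
$$\langle1,\tau\rangle^2\le T_\ell\sum_{j\in E}\|A_j\tau\|^2 .\tag{7}$$
For $\ell=1$, the identity $\langle1,\psi\rangle=-\langle y,A\psi\rangle$ shows that $T_1\le\operatorname{Var}\rho$. So every $T_\ell$ is finite. Since $Q$ is an integrable mixture of decaying exponentials, there is $c>0$ with $-Q'\ge c$ on $(0,2]$.

*Lower bound.* Let $\bar f_a(x)$ be the average of $f_a$ over $y$, and let $\bar\Gamma_{ab}=\mathbb E\bar f_a\bar f_b$. Applying (7) for each $x$ gives $\bar\Gamma\preceq T_\ell\,G^E$. Since $\delta$ depends only on $x$, equations (1)–(3) give
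$$S^2\le\|J_0\|_F\|\bar\Gamma\|_F\le\|J_0\|_F\,T_\ell\sqrt\ell\,\|h\|.$$

*Upper bound.* Put $s=\ell^{-3/4}$, and define
$$\tau=\int_0^{2s}e^{-t\mathbf H}1\,dt,\qquad T'=\langle1,\tau\rangle=\int_0^{2s}Q^\ell .$$
We have $T'\ge sQ(s)^\ell$ and $T_\ell-T'\le T_1Q(2s)^{\ell-1}$. Also $Q(2s)\le(1-cs)Q(s)$. Hence
$$\frac{T_\ell-T'}{T'}\le\frac{T_1e^{-c(\ell-1)s}}{sQ(s)}\to0 .$$
Moreover,
$$\|\tau\|^2=\int_0^{2s}\!\!\int_0^{2s}Q(t+t')^\ell\,dt\,dt'\le2sT',\qquad\langle\tau,\mathbf H\tau\rangle=\langle\tau,1-e^{-2s\mathbf H}1\rangle\le T' .$$
The function $\tau$ is invariant under permutations and sign changes of the coordinates. So the Gram matrix of the $A_j\tau$ is a multiple of the identity, and its Frobenius norm is at most $T'/\sqrt\ell$.

Fix a vector field $g$ with entries in $C_c^\infty(\Omega_0)$. Let $k_0(x,x')=g(x)\cdot g(x')$, with Stein kernel $h_0$ for $p_0$. The kernel $k_0(x,x')\tau(y)\tau(y')$ has
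$$h=h_0(x,x')\tau(y)\tau(y')+k_0(x,x')\sum_{j\in E}A_j\tau(y)A_j\tau(y').$$
Therefore
$$\|h\|\le2sT'\|h_0\|+T'\|k_0\|/\sqrt\ell,\qquad S^2=T'^2\,\|\mathbb E\delta g^\top\|_F^2 .$$
Approximating $\tau$ in form norm by functions in $C_c^\infty$ gives admissible kernels whose sample sizes converge to $\|h\|/S^2$. Since $s\sqrt\ell\to0$,
$$\limsup_{\ell\to\infty}N_{\rm sc}\sqrt\ell\,T_\ell\le\frac{\|\mathbb Egg^\top\|_F}{\|\mathbb E\delta g^\top\|_F^2}.$$
As $g$ tends to $\nabla\log(q_0/p_0)$ in $L^2(q_0)$, the right side tends to $1/\|J_0\|_F$. ∎

### 3.2 Wild Bootstrap Power

We prove the lower bound of Proposition 2.4 here and the upper bound in the Appendix. Normalise $\|h\|=1$, and put $\mu=\mathbb E\xi$ and $\theta=nS^2=n/N$. The Hoeffding decomposition is
$$h(x,y)=\bar h(x,y)+g(x)+g(y)+S^2,$$
where $\bar h(x,y)=\langle\xi(x)-\mu,\xi(y)-\mu\rangle$ and $g=\langle\xi-\mu,\mu\rangle$. We have
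$$\mathbb Eg^2\le\|\Sigma\|_{\rm op}S^2\le S^2,\qquad\|\bar h\|^2=1-2\mathbb Eg^2-S^4 .\tag{8}$$

Consider
$$\Delta=n(B_n-V_n)=\frac1n\sum_{i\ne j}(W_iW_j-1)h(Z_i,Z_j).$$
Split it as $\bar\Delta+\Delta_1+\Delta_2$, according to the contributions of $\bar h$, $g$ and $S^2$. The first two terms are centred, and direct computation gives
$$\mathbb E\bar\Delta^2\le4,\quad\mathbb E\Delta_1^2\le16\theta,\quad|\Delta_2|\le2\theta,\quad\operatorname{Var}\Delta_2\le2,\quad\mathbb E\Delta_2\le-\theta/2 .\tag{9}$$
For $\theta\ge1$, the Markov and Chebyshev inequalities yield
$$P(\pi>\alpha)\le P(\Delta\ge0)/\alpha\le C/(\alpha\theta).$$
For $\theta<1$ the bound is trivial. ∎

## 4 Examples

### Shifted normal vs. normal

In Table 1 of Chwialkowski et al., $p=\mathcal N(0,I_d)$, and the alternative adds an independent $Y\sim U[0,1]$ to the first coordinate $X$. Then $q/p=\mathbb E_Ye^{Yx_1-Y^2/2}$ is log-convex, so $m=1$ in Theorem 2.2. Also $\delta_1(x)=\mathbb E[Y\mid X+Y=x_1]\in[0,1]$. The only nonzero entry of $J$ is $J_{11}\in[\frac14,\frac13]$. Hence
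$$N_{\rm sc}\ge\sqrt d/J_{11}\ge3\sqrt d .$$
For standard normal $\rho$ we have $H1=1$ and $T_\ell=1/\ell$, so Theorem 2.3 gives $N_{\rm sc}\sim\sqrt d/J_{11}$. By contrast, the MMD kernel $x_1y_1$ has $N=16/3$ in every dimension.

The inverse multiquadric kernel $k=u^{-1/2}$, where $u=1+|x-y|^2$, satisfies the moment condition here. Differentiation gives
$$|h|\le u^{-1/2}(|x\cdot y|+4+d/u).$$
Since $u(Z,Z')$ is at least $1+2\chi^2_{d-1}$, Hölder's inequality gives $\|h\|_3\le C$. Next, $\mathbb E\delta_1=\frac12$ and $P(u>25d)\le\frac18$, so
$$S^2=\mathbb E[k(Z,Z')\delta_1(Z)\delta_1(Z')]\ge1/(40\sqrt d).$$
Thus $\|h\|\ge3\sqrt d\,S^2\ge3/40$, and $\beta\le C$. The power of this test is therefore at most $\alpha+o(1)$ when $n\to\infty$ and $n=o(\sqrt d)$. This is consistent with the experiment of Gorham and Mackey, where $n$ is far larger than $\sqrt d$.

We do not claim to explain the numerical gap in Table 1, where neither test was tuned to the alternative. The bound shows that changing the scalar kernel can make the MMD sample size dimension-free, but not the Stein one.

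### Variance bias in approximate MCMC

For $p=\mathcal N(0,I)$, the unadjusted Langevin algorithm with step $\eta<2$ has stationary law $q=\mathcal N(0,(1+\epsilon)I)$, where $1+\epsilon=(1-\eta/2)^{-1}$. Against this alternative, an ordinary Gaussian MMD kernel beats the best scalar Stein kernel.

**Proposition 4.1.** *For every $\epsilon>0$,*
$$N_{\rm sc}\ge\epsilon^{-2},\qquad N_{\rm diag}\ge\epsilon^{-2}/\sqrt d .$$
*Let $k(x,y)=\exp(-|x-y|^2/(2\sqrt d))$ and $\epsilon\le d^{-1/2}$. The MMD test with kernel $k$, and the Stein test with matrix kernel $\nabla_x\nabla_y^\top k$, both have*
$$N\le C/(d\epsilon^2).$$
*Both have $\beta\le C$ under the null.*

The first of these tests uses the Baringhaus–Henze statistic for a fully specified null. The second uses the second-order Stein operator (as in Barp et al., 2022). It needs only the score of $p$, and its kernel does not depend on $\epsilon$. Both attain the optimal order, since $\mathrm{KL}(q\|p)\le d\epsilon^2/4$. When $d^{-1/2}\ll\epsilon\ll1$, the norm of a single observation distinguishes $q$ from $p$, and yet $N_{\rm sc}\to\infty$.

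### Smooth and bounded irrelevant coordinates

Suppose that $\mathcal I=\mathbb R$ and that $\rho$ has finite Fisher information $I_\rho$. Then $1$ lies in the form domain of $H$, and $Q(t)=1-I_\rho t+o(t)$. Laplace's method gives $T_\ell\sim1/(I_\rho\ell)$, so
$$N_{\rm sc}\sim I_\rho\sqrt\ell/\|J_0\|_F .$$

Now let $\rho\propto(1-y^2)^{\nu-1}$ on $(-1,1)$, with $0<\nu<2$. We claim that
$$N_{\rm sc}\asymp\ell^{2/\nu-1/2},$$
with constants depending on $\nu,p_0,q_0$. Uniform coordinates therefore cost $\ell^{3/2}$, and every exponent above $\frac12$ occurs.

To prove the claim, note that $1-e^{-z}\asymp z/(1+z)$ for $z\ge0$. The spectral theorem then gives
$$1-Q(w^2)\asymp\inf_{\psi\in C_c^\infty}\big\{\|1-\psi\|^2+w^2\|A\psi\|^2\big\}.$$
For small $w$, a cutoff at distance $w$ from the endpoints bounds the infimum by $O(w^\nu)$. Conversely, let $D=(1-w,1)$, which has mass $m_w\asymp w^\nu$. On $D$ we have $|\rho\psi|\le\int_D|A\psi|\rho\le m_w^{1/2}\|A\psi\|$. Hence
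$$m_w=\int_D(1-\psi)\rho+\int_D\psi\rho\le m_w^{1/2}\big(\|1-\psi\|+w\|A\psi\|\big).$$
So $1-Q(t)\asymp t^{\nu/2}$ for small $t$. The integral of $Q^\ell$ over $t\ge t_0$ is at most $T_1Q(t_0)^{\ell-1}$. Therefore $T_\ell\asymp\ell^{-2/\nu}$, and Theorem 2.3 proves the claim.

### A kernel with hidden variance

Return to the first example. Choose a sawtooth $w\in C_c^\infty(\mathbb R)$ with $|w|\le\eta$ and $w'(t)=t$ outside a set of Gaussian measure $\eta$. This is an elementary case of Alberti's (1991) theorem. Let
$$f(x)=\exp\sum_{j\ge2}w(x_j),\qquad k(x,y)=f(x)f(y).$$
With probability at least $1-nd\eta$, all features except $A_1f=-x_1f$ vanish at every sample point. For fixed $n$ and $d$, the power as $\eta\to0$ tends to that of the kernel $x_1y_1$, although $N\ge3\sqrt d$.

The variance of this kernel lies on a set that the sample does not visit. Some condition such as the one on $\beta$ is therefore necessary in Proposition 2.4.

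# Appendix

## A Proofs

**Lemma A.1.** *The infimum $N_{\rm sc}$ is unchanged if restricted to $k=\sum_{a=1}^df_a\otimes f_a$ with $f_a\in C_c^\infty(\Omega)$. The infimum $N_{\rm diag}$ is unchanged if restricted to $k_i=f_i\otimes f_i$ with $f_i\in C_c^\infty(\Omega)$.*

**Proof.** Let $k$ be admissible with $S>0$. View $\mathbb E\xi$ as $(\mu_1,\dots,\mu_d)\in\mathcal F^d$. Choose the orthonormal basis so that its first elements span $\mu_1,\dots,\mu_d$, and discard the others. The discarded features have mean $\langle\mu_i,f_a\rangle=0$, so $S$ is unchanged. The operator $\Sigma$ is replaced by a compression, so $\|h\|$ does not increase. In the diagonal case, keep only the direction of $\mu_i$ in the $i$th space.

Each remaining $f$ is $C^1$, with $f$ and all $A_if$ in $L^2(q)$. Since $|f(x)|^2\le k(x,x)$, the function $pf$ vanishes at $\partial\Omega$. We approximate $f$ in three steps.

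1. Multiply by a cutoff $\chi(x/R)$. As $R\to\infty$, the identity $A_i(\chi f)=\chi A_if+f\partial_i\chi$ gives convergence of $f$ and the $A_if$ in $L^2(q)$.
2. Replace $F=pf$ by $\operatorname{sign}(F)(|F|-\eta)_+$, which is Lipschitz with compact support in $\Omega$. As $\eta\to0$, convergence follows by domination, because $\nabla F=0$ almost everywhere on $\{F=0\}$.
3. Mollify $f$.

There are finitely many features, so $S$ and $\Sigma$ converge. ∎

**Proof of the upper bound in Proposition 2.4.** We combine Lindeberg replacement with Gaussian anti-concentration, following the strategy that Huang et al. (2023) use for a single U-statistic. Two classical inequalities are needed.

- *Marcinkiewicz–Zygmund.* Independent centred variables satisfy $\mathbb E|\sum_{j\le n}X_j|^3\le C\sqrt n\sum_j\mathbb E|X_j|^3$.
- *Carbery and Wright (2001).* A nonzero polynomial $X$ of degree at most two in independent Gaussians satisfies $P(|X|\le\eta(\mathbb EX^2)^{1/2})\le C\sqrt\eta$. The constant is dimension-free, so the bound passes to $L^2$ limits.

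Keep the notation of Section 3.2. We may assume $\theta\le\frac1{10}$ and $\beta^6\le n$, since otherwise the bound is trivial. Then (8) gives $\|\bar h\|^2\ge\frac12$, and Jensen's inequality gives $\|\bar h\|_3\le4\beta$. Put
$$\zeta=\max\{\theta^{1/12},(\beta^6/n)^{1/32}\}\le1 .$$

*Smoothing.* Choose smooth monotone functions $\psi,\varphi$ with values in $[0,1]$. Let $\psi$ rise from $0$ to $1$ on $[0,\zeta^4]$, and let $\varphi$ fall from $1$ to $0$ on $[\alpha,\alpha+\zeta]$. We may arrange $|\psi^{(j)}|\le C\zeta^{-4j}$ and $|\varphi^{(j)}|\le C\zeta^{-j}$ for $j\le3$.

For a function $X$ of the signs, define $\Psi(X)=\varphi(\mathbb E_W\psi(X))$. Then $\mathbf 1\{\pi\le\alpha\}\le\Psi(\Delta)$, and
$$|\Psi(X)-\Psi(X')|\le C\zeta^{-5}\,\mathbb E_W|X-X'|,\qquad\Big|\frac{d^3}{dt^3}\Psi(X+tX')\Big|\le C\zeta^{-15}\,\mathbb E_W|X'|^3 .$$
By (9), replacing $\Delta$ with $\bar\Delta$ changes $\mathbb E\Psi$ by at most $C\sqrt\theta\,\zeta^{-5}\le C\zeta$.

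*Replacement.* One at a time, replace the vectors $\bar\xi_i=\xi(Z_i)-\mu$ by independent centred Gaussians $Y_i$ with the same covariance. At step $i$, let $v_j$ denote the current vectors. The statistic depends on $v_i$ only through
$$X'=\frac2n\sum_{j\ne i}(W_iW_j-1)\langle v_i,v_j\rangle .$$
Expand $\Psi$ to second order in $X'$. The linear and quadratic terms have the same expectations for $v_i=\bar\xi_i$ and $v_i=Y_i$.

For fixed $u$ we have $\mathbb E|\langle u,Y_j\rangle|^3\le2\,\mathbb E|\langle u,\bar\xi_j\rangle|^3$. So $\mathbb E|\langle v_i,v_j\rangle|^3\le C\beta^3$, whichever of the two vectors are Gaussian. Conditioning on $v_i$ and $W$, the Marcinkiewicz–Zygmund inequality gives $\mathbb E|X'|^3\le C\beta^3n^{-3/2}$. The $n$ replacements therefore cost at most $C\beta^3n^{-1/2}\zeta^{-15}\le C\zeta$.

*The Gaussian statistic.* Call it $\Delta^Y$, and put $\pi^Y=P_W(\Delta^Y\ge0)$. The law of $(Y_i)$ is invariant under sign changes. So $\pi^Y$ is an exact randomisation p-value, and $P(\pi^Y\le t)\le t$.

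If $W$ has $n_+$ positive signs, then $\Delta^Y$ has the conditional law of
$$\frac4n\sqrt{n_+(n-n_+)}\,\langle Y_1,Y_2\rangle .$$
Its variance is at least $1$ when $|n_+-n/2|\le n/4$, an event of probability at least $1-4/n$. By Carbery–Wright,
$$\mathbb E\big[\pi^Y-\mathbb E_W\psi(\Delta^Y)\big]\le P(|\Delta^Y|\le\zeta^4)\le C\zeta^2+4/n\le C\zeta^2 .$$
The bracketed quantity is nonnegative. Markov's inequality now gives
$$\mathbb E\Psi(\Delta^Y)\le P(\pi^Y\le\alpha+2\zeta)+C\zeta\le\alpha+C\zeta .$$
Adding the three estimates completes the proof. ∎

**Proof of Proposition 4.1.** Here $\delta(x)=\epsilon x/(1+\epsilon)$ and $J=\epsilon^2I/(1+\epsilon)$. Theorem 2.2(a) applies with $m=1$ and gives the lower bounds.

For the upper bounds, put $\gamma=d^{-1/2}$ and $\Phi(v)=(1+\gamma v)^{-d/2}$. If $X-X'\sim\mathcal N(0,vI)$, then $\mathbb Ek(X,X')^s=\Phi(sv)$. We have $|\log(1+z)-z|\le z^2/2$ for $z\ge0$, and $\epsilon\sqrt d\le1$. It follows that, uniformly for $v\in[2,2+2\epsilon]$ and $1\le s\le6$,
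$$\Phi(sv)^{1/s}\asymp e^{-\sqrt d},\qquad\Phi''(v)\asymp d\,e^{-\sqrt d}.\tag{10}$$

For the MMD test, $h$ is $k$ centred under $p$. Jensen's inequality and (10) give $\|h\|_3\le Ce^{-\sqrt d}$, while
$$S^2=\Phi(2+2\epsilon)-2\Phi(2+\epsilon)+\Phi(2)\asymp d\epsilon^2e^{-\sqrt d}.$$

For the matrix kernel, $h=\mathcal L_x\mathcal L_yk$, where $\mathcal L=\sum_i(\partial_i^2-x_i\partial_i)$. Differentiation gives
$$h/k=P(x,y)P(y,x)+2+\gamma\,x\cdot y-(2\gamma^2+4\gamma^3)|x-y|^2,$$
$$P(x,y)=\gamma(|x|^2-d)-\gamma\,x\cdot y+\gamma^2|x-y|^2 .$$
The variables $\gamma(|Z|^2-d)$, $\gamma Z\cdot Z'$ and $\gamma^2|Z-Z'|^2$ have moments of every order bounded uniformly in $d$. Hölder's inequality and (10) again give $\|h\|_3\le Ce^{-\sqrt d}$.

For $Z\sim\mathcal N(0,vI)$ we have $\mathbb E[Z\cdot\nabla f(Z)]=2v\,\partial_v\mathbb Ef(Z)$. Using this in each argument of $k$,
$$S^2=\mathbb E\big[\delta(Z)^\top\nabla_x\nabla_y^\top k\;\delta(Z')\big]=4\epsilon^2\Phi''(2+2\epsilon)\asymp d\epsilon^2e^{-\sqrt d}.$$
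In both cases, $N\le C/(d\epsilon^2)$.

The bounds on $\|h\|_3$ also hold at $\epsilon=0$. Since $h$ is centred under $p$, Cauchy–Schwarz gives
$$S^2\le\|h\|_{L^2(p\otimes p)}\,\chi^2(q\|p),\qquad\chi^2(q\|p)=(1-\epsilon^2)^{-d/2}-1 .$$
Letting $\epsilon\to0$ shows that $\|h\|_{L^2(p\otimes p)}\ge e^{-\sqrt d}/C$. Hence $\beta\le C$ under the null. ∎
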